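# Nonstationary limits and the critical exponent of smooth penalties for optimization problems with nonnegative orthogonal constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** To minimize a $\mathcal C^2$ function over the nonnegative part of the Stiefel manifold ${\rm St}(n,r)$, $n>r\ge2$, one may penalize the $p$th powers of the negative entries, $p>1$, and increase the penalty parameter. We determine when it is enough to solve the penalty problems locally. If $(p-1)(r-2)\le1$, then for almost every linear perturbation of the objective, all feasible limits of their local minimizers are stationary. If $(p-1)(r-2)>1$, this fails on a nonempty open set of perturbations. Thus the quadratic penalty is generically reliable exactly when $r\le3$. For $n=r+1\ge4$ we exhibit a path of strict local minimizers of the quadratic penalty problems that tends to a global *maximizer*. We also show that the convergence theorem of Qian, Pan and Xiao for their penalty algorithm is false as stated, and we restore its conclusion by changing the rounding step.

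## 1 Introduction

Let $n>r\ge2$, let ${\rm St}(n,r):=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$, and let $\mathcal S_+^{n,r}$ be the set of entrywise nonnegative matrices in ${\rm St}(n,r)$. For a function $f$ of class $\mathcal C^1$ near ${\rm St}(n,r)$, consider
$$\min_{X\in\mathcal S_+^{n,r}}f(X).\tag{1.1}$$
Qian, Pan and Xiao [6] proposed to keep the orthogonality and penalize $X_-:=\max(0,-X)$. For $p>1$ this leads to
$$\min_{X\in{\rm St}(n,r)}\Theta_\rho(X):=f(X)+\rho P_p(X),\qquad P_p(X):=\frac1p\sum_{i,j}(X_-)_{ij}^p.\tag{1.2}$$
Their smooth penalties are $2P_2$ and the Moreau envelope, with parameter $\gamma$, of $\|X_-\|_1$. The latter equals $P_2/\gamma$ wherever all entries are at least $-\gamma$, so near $\mathcal S_+^{n,r}$ both are the case $p=2$. Since (1.2) is nonconvex, a solver can be expected to return at best a local minimizer. We ask whether this suffices to reach a stationary point of (1.1).

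### 1.1 Related works

The difficulty lies at feasible matrices with zero rows, where the Abadie constraint qualification fails [4]. The Lipschitzian error bound of [6] excludes such matrices. Chen, He and Zhang [2] proved a global error bound with the optimal exponent $1/2$ and derived exact penalties from it. These bounds do not describe the limits of local minimizers of (1.2).

For a different penalty, which keeps nonnegativity, Jiang et al. [4] obtained weak stationarity of limit points, and stationarity under additional conditions. For $p=2$, [6, Theorem 3] asserts stationarity of every cluster point, with or without zero rows, from approximate first-order solutions of (1.2). Wang, Liu and Chen [9] quote this assertion. They propose a feasible method that treats zero rows by a separate step.

For complementarity constraints, Scholtes [7], Hu and Ralph [3] and Andreani, Secchin and Silva [1] showed that second-order conditions for the subproblems improve the stationarity of limits. These results assume a linear independence condition. Here a zero row carries $r$ mutually complementary variables, and we shall see that the usefulness of second-order conditions depends on $r$.

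### 1.2 Our contributions

The first contribution is a sharp threshold (Theorem 1). For $f\in\mathcal C^2$, feasible limits of local minimizers of (1.2) are stationary for almost all linear perturbations of $f$ if and only if
$$(p-1)(r-2)\le1.$$
In particular, no exponent $p>1$ works for all $r$. For $p=2$ we also measure the extent of the failure.

- For $n=r+1$ and a Gaussian linear objective, with probability tending to one, all $(r+1)!$ feasible matrices with a zero row are nonstationary limits (Example 1).
- A nondegenerate limit violates stationarity in at most $r(r-1)/2$ rows, and $r(r-1)/12$ rows can occur when $r$ is a power of $4$ (Proposition 1 and Example 2).
- For $n=r+1$ and $r\ge8$, every continuous penalty between $P_2$ and $(r/8)P_2$ fails as well (Corollary 2).

The second contribution concerns the algorithm of [6]. For $n=r+1$ we give an explicit path of strict local minimizers with a nonstationary limit (Theorem 2) and a counterexample to [6, Theorem 3] (Theorem 3). For $n=r+1\ge5$, slow continuation by gradient flow from the global minimizer of the first subproblem fails on an open set of linear objectives (Theorem 4). A modified rounding step gives stationary cluster points for every $\mathcal C^1$ objective (Theorem 5). The error bounds and exact penalty theorems of [6] are not at issue here.

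### 1.3 Notation

We write $e$ and $E$ for a vector and a matrix of ones, $e_j$ for a coordinate vector, and $I_{n\times r}$ for the rectangular identity. Put $\kappa:=p-1$ and $q:=p/\kappa$. The letter $c$ denotes a positive constant that may change from line to line.

For $\overline X\in\mathcal S_+^{n,r}$, put $\overline G:=\nabla f(\overline X)$ and let $\mathcal I$ be the set of zero rows. A row $i\notin\mathcal I$ has exactly one nonzero entry $\bar x_i$, in a column $\pi(i)$. For $j\ne k$ let
$$\alpha_j:=\sum_{\pi(i)=j}\bar x_i^{\,q},\qquad J_{jk}:=\{(i,k)\mid\pi(i)=j\}\cup\{(i,j)\mid\pi(i)=k\}.$$
The sets $J_{jk}$, $j<k$, partition the zero positions in the nonzero rows of $\overline X$. The *face* of $\overline X$ is the set of feasible matrices with the same support. Finally, $X_{\mathcal I}$ is $X$ with the rows outside $\mathcal I$ replaced by zeros.

## 2 Preliminaries

Let $X\in{\rm St}(n,r)$ and $\varepsilon:=\max_{i,j}(X_-)_{ij}$. Orthogonality of the columns gives
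$$T_{jk}:=\sum_i|X_{ij}X_{ik}|=2\sum_i(X_{ij}X_{ik})_-\le2n\varepsilon\qquad(j\ne k).\tag{2.1}$$
Hence, for $X$ near $\overline X$, the entries of $X$ on each $J_{jk}$ are $O(\varepsilon)$.

### 2.1 Stationary points of problem (1.1)

**Definition 1** (see [4]). A point $\overline X\in\mathcal S_+^{n,r}$ is *weakly stationary* if there is $\lambda\in\mathbb R^r$ with $\overline G_{i\pi(i)}=\lambda_{\pi(i)}\bar x_i$ for all $i\notin\mathcal I$. A row $i\in\mathcal I$ is *violated* if $\overline G_{ij}<0$ for some $j$. A weakly stationary point without violated rows is *stationary*.

Equivalently, $\overline X$ is stationary if, for some symmetric $\Lambda$, the matrix $\overline G+\overline X\Lambda$ is nonnegative and vanishes on ${\rm supp}(\overline X)$. To obtain $\Lambda$, take $\Lambda_{jj}=-\lambda_j$ and large off-diagonal entries. This is the notion used in [6]. At a violated row, adding $se_ie_j^\top$ and normalizing column $j$ gives a feasible curve on which $f$ has initial slope $\overline G_{ij}<0$.

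**Definition 2.** A weakly stationary point is *nondegenerate* if:

- (N1) $\overline G_{ij}\ne0$ for all $i\in\mathcal I$ and all $j$;
- (N2) for $j\ne k$, the vector $(\overline G_{ih})_{(i,h)\in J_{jk}}$ is not a multiple of $(\bar x_i)_{(i,h)\in J_{jk}}$;
- (N3) if $r\ge3$, then $|\overline G_{i1}|^q(\alpha_1+\alpha_3)\ne|\overline G_{i2}|^q(\alpha_2+\alpha_3)$ for all $i\in\mathcal I$.

Condition (N1) is the analogue of upper level strict complementarity [7]. The next lemma is a standard genericity argument, in the spirit of [8].

**Lemma 1.** *Let $f\in\mathcal C^2$. For almost every $C\in\mathbb R^{n\times r}$, all weakly stationary points for the objective $f+\langle C,\cdot\rangle$ are nondegenerate.*

*Proof.* Fix one of the finitely many faces, with support of size $d$. Weakly stationary pairs $(\overline X,\overline G)$ on it are parametrized by $\overline X$, by $\lambda$, and by the entries of $\overline G$ off the support. This makes $(d-r)+r+(nr-d)=nr$ parameters. For fixed $\overline X$ and $\lambda$, each of (N1)–(N3) fails only on a null set of the remaining parameters; for (N2) we use $|J_{jk}|\ge2$. The map to $C=\overline G-\nabla f(\overline X)$ is $\mathcal C^1$, so it preserves null sets. ∎

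### 2.2 Optimality conditions for problem (1.2)

At $X\in{\rm St}(n,r)$, let $\Lambda$ be the symmetric part of $-X^\top\nabla\Theta_\rho(X)$. The Riemannian gradient is ${\rm grad}\,\Theta_\rho(X)=\nabla\Theta_\rho(X)+X\Lambda$. We study sequences in ${\rm St}(n,r)$ with
$$\rho_l\to\infty,\qquad X^l\to\overline X\in\mathcal S_+^{n,r},\qquad{\rm grad}\,\Theta_{\rho_l}(X^l)\to0.\tag{2.2}$$
For $f\in\mathcal C^2$ we also consider the following condition at $(X,\rho)=(X^l,\rho_l)$, with $L$ independent of $l$:
$$\langle H,\nabla^2f(X)H\rangle+\langle\Lambda,H^\top H\rangle+\kappa\rho\sum_{X_{ij}<0}|X_{ij}|^{p-2}H_{ij}^2\ge-L\|H\|_F^2\tag{2.3}$$
for all tangent $H$ with ${\rm supp}(H)\subseteq{\rm supp}(X)$.

Local minimizers satisfy (2.3) with $L=0$. To see this, expand $\Theta_\rho$ along
$$(X+sH)(I+s^2H^\top H)^{-1/2}=X+sH-\tfrac{s^2}2XH^\top H+O(s^3).$$
The zero entries of $X$ become $O(s^2)$ and contribute only $O(|s|^{2p})=o(s^2)$ to the penalty.

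## 3 Limits of local minimizers and the critical exponent

For a sequence satisfying (2.2) we omit the index $l$ and write
$$N:=X_-,\quad M_{ij}:=\rho N_{ij}^\kappa,\quad\varepsilon:=\max N_{ij},\quad m:=\rho\varepsilon^\kappa,\quad G:=\nabla f(X)-{\rm grad}\,\Theta_\rho(X).$$
Then $G\to\overline G$ and
$$M=G+X\Lambda,\qquad\Lambda=X^\top M-X^\top G.\tag{3.1}$$

**Lemma 2.** *Under (2.2), $\overline X$ is weakly stationary. If it is not stationary, then $t:=1/m\to0$ and*
$$\varepsilon=O(t^2),\qquad\Lambda=O(1/t),\qquad\Lambda_{jk}\ge-O(1),\qquad\Lambda_{jj}=O(1),\tag{3.2}$$
$$M_{ik}=\overline G_{ik}+X_{i\pi(i)}\Lambda_{\pi(i)k}+o(1)\qquad(i\notin\mathcal I),\tag{3.3}$$
$$M_{ik}=\overline G_{ik}+\sum_{j\ne k,\ X_{ij}>0}X_{ij}\Lambda_{jk}+o(1)\qquad(i\in\mathcal I).\tag{3.4}$$

*Proof.* If $m$ is bounded along a subsequence, then so are $M$ and $\Lambda$, and a limit in (3.1) shows that $\overline X$ is stationary. So assume $m\to\infty$.

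Put $b:=1+\varepsilon m$. By (3.1), $\Lambda=O(m)$ and $\Lambda_{jk}\ge-O(b)$. Thus every product $X_{ij}\Lambda_{jk}$ is at least $-O(b)$. If $X_{ik}>0$, then $M_{ik}=0$, so $\sum_jX_{ij}\Lambda_{jk}=O(1)$. Therefore
$$X_{ik}>0\ \Longrightarrow\ X_{ij}\Lambda_{jk}=O(b)\quad\text{for all }j.\tag{3.5}$$

Choose $(i,k)$ with $X_{ik}=-\varepsilon$. As $M_{ik}=m$, some $j$ has $X_{ij}\Lambda_{jk}\ge m/(2r)$. This forces $|X_{ij}|\ge c$, and hence $X_{ij}\ge c$, $j\ne k$ and $\Lambda_{jk}\ge m/(2r)$. By orthogonality, some row $h$ has $X_{hj}X_{hk}\ge c\varepsilon$. Two negative entries have product at most $\varepsilon^2$, so both factors are positive. By (3.5), both are $O(b/m)=O(t+\varepsilon)$.

Thus $\varepsilon=O((t+\varepsilon)^2)$, which gives $\varepsilon=O(t^2)$ and $\varepsilon m\to0$. Now (3.2)–(3.4) follow from (3.1) and (2.1). Weak stationarity follows from (3.3) with $k=\pi(i)$. ∎

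**Lemma 3.** *Assume (2.2), and let $\overline X$ be nondegenerate and not stationary. Along a subsequence,*
$$X_{\mathcal I}/t\to Z\ge0,\qquad t\Lambda\to S\ge0,\qquad\varepsilon/t^2\to c_0>0,$$
*where $S$ has zero diagonal. With $D:=Z^\top Z$ and $\varepsilon_{jk}:=\max_{(i,h)\in J_{jk}}N_{ih}$, the following hold.*

1. *Each violated row $i$ has indices $j\ne k$ with $S_{jk}Z_{ij}Z_{ik}>0$. Moreover, $(ZS)_{ij}=-\overline G_{ij}$ whenever $Z_{ij}>0$.*
2. *For $j\ne k$, we have $\varepsilon_{jk}>0$ and $T_{jk}=O(\varepsilon_{jk})$.*
3. *For $j\ne k$, we have $D_{jk}=c_0(\alpha_j+\alpha_k)S_{jk}^{1/\kappa}$ and*
$$t^{-2}\sum_{(i,h)\in J_{jk}}X_{i\pi(i)}X_{ih}\to-D_{jk},\qquad t^{-1}\rho\sum_{(i,h)\in J_{jk}}N_{ih}^p\to S_{jk}D_{jk}.$$

*Proof.* We pass to subsequences freely, and first fix the sign pattern of $X$.

*Item 1.* By (3.4), each violated row of $X$ has a positive entry. Let $i\in\mathcal I$ be any row with a positive entry, and let $X_{ik}$ be its largest entry. The sum in (3.4) tends to $-\overline G_{ik}$, and its terms are at least $-o(1)$. By (N1) its limit is positive, so $X_{ij}\Lambda_{jk}\ge c$ for some $j\ne k$ with $X_{ij}>0$.

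Hence $X_{ik}\ge X_{ij}\ge ct$, while $X_{ij}X_{ik}=O(\varepsilon)=O(t^2)$. It follows that $X_{ik}=O(t)$ and $\varepsilon\ge ct^2$. Since a violated row exists, we obtain the three limits, and Item 1 follows from these estimates and (3.4).

*Item 2.* Put $\nu:=\rho^{-1/\kappa}=o(\varepsilon)$, so that $N_{ih}=\nu M_{ih}^{1/\kappa}$. By (3.3) and (N2), the restriction of $M$ to $J_{jk}$ stays away from the zero vector. Thus $\varepsilon_{jk}\ge c\nu$. By (3.4), $M_{\mathcal I}=O(1)$, so $N_{\mathcal I}=O(\nu)$.

Let $\varepsilon_+$ be the largest positive entry of $X$ on $\bigcup J_{jk}$, or $0$ if there is none. Split the negative products in (2.1) into rows with $\pi(i)\in\{j,k\}$, other rows outside $\mathcal I$, and rows in $\mathcal I$. This gives
$$T_{jk}=O(\varepsilon_{jk}+\varepsilon_+\varepsilon+\nu).\tag{3.6}$$
Suppose $\varepsilon_+>0$ is attained on $J_{jk}$. Then $M$ vanishes at that position, so (3.3) gives $\Lambda_{jk}=O(1)$ and $\varepsilon_{jk}=O(\nu)$. Since $\varepsilon_+=O(T_{jk})$, (3.6) yields $\varepsilon_+=O(\nu)$. Item 2 now follows from (3.6) for every pair.

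*Item 3.* The first limit expresses the orthogonality of columns $j$ and $k$, because the other rows outside $\mathcal I$ contribute $O(\varepsilon^2)$. Since $\varepsilon_+=o(t^2)$, it also gives $t^{-2}\sum_{J_{jk}}\bar x_iN_{ih}\to D_{jk}$. On $J_{jk}$ we have
$$tM_{ih}\to\bar x_iS_{jk},\qquad N_{ih}=\varepsilon(tM_{ih})^{1/\kappa},\qquad\rho N_{ih}^p=M_{ih}N_{ih}.$$
The other two assertions follow. ∎

We now pass to the limit in (2.3). For $p<2$ the weights $|X_{ij}|^{p-2}$ are largest at the smallest entries, so each correction of a test direction must be scaled to the entry it changes.

**Lemma 4.** *In the setting of Lemma 3, assume also $f\in\mathcal C^2$ and (2.3). If ${\rm supp}(V)\subseteq{\rm supp}(Z)$ and $\Delta:=Z^\top V+V^\top Z$, then*
$$\langle S,V^\top V\rangle+\kappa\sum_{j<k,\ D_{jk}>0}S_{jk}\frac{\Delta_{jk}^2}{D_{jk}}\ge0.\tag{3.7}$$

*Proof.* Note that $\Delta_{jk}=0$ when $D_{jk}=0$; we then read $\Delta_{jk}/D_{jk}$ as $0$. Define
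$$H^0_{ih}:=X_{ih}V_{ih}/Z_{ih}\ \text{ on }{\rm supp}(Z),\qquad H^0_{ih}:=X_{ih}\Delta_{jk}/D_{jk}\ \text{ on }J_{jk},$$
and $H^0_{ih}:=0$ elsewhere. Let $R:=X^\top H^0+(H^0)^\top X$ and $j\ne k$. Since $H^0_{ih}=O(|X_{ih}|)$, Item 2 of Lemma 3 gives $R_{jk}=O(\varepsilon_{jk})$. Item 3 gives $R_{jk}/t^2\to\Delta_{jk}-\Delta_{jk}=0$. Consequently
$$R_{jk}=o(\omega_{jk}),\qquad\omega_{jk}:=\varepsilon^\beta\varepsilon_{jk}^{1-\beta},\quad\beta:=\min(p,2)/2.$$

For each pair $\{j,k\}$, choose one position in $J_{jk}$ at which $X$ equals $-\varepsilon_{jk}$. Let $H^1$ have an unknown value $x_{jk}$ there and vanish elsewhere. We solve
$$(X^\top H^1+(H^1)^\top X)_{jk}=-R_{jk}\qquad(j<k).\tag{3.8}$$

Suppose that $x_{hk}$ sits at $(i,k)$, where $\pi(i)=h$. It enters only the equations $\{j,k\}$, with coefficient $X_{ij}$. For $j=h$ this coefficient tends to $\bar x_i>0$. For $j\notin\{h,k\}$ it tends to $0$, and
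$$\varepsilon_{hk}|X_{ij}|=|X_{ik}X_{ij}|\le T_{jk}=O(\varepsilon_{jk}).$$
Hence $\omega_{hk}|X_{ij}|=O(\omega_{jk}|X_{ij}|^\beta)=o(\omega_{jk})$.

Divide each equation and each unknown by its weight $\omega_{jk}$. The matrix of (3.8) then tends to an invertible diagonal matrix. So (3.8) has a solution with $x_{jk}=o(\omega_{jk})$.

Let $\Gamma$ be the diagonal part of $X^\top(H^0+H^1)$. Then $\Gamma=O(t^2)$, and $H:=H^0+H^1-X\Gamma$ is tangent, is supported in ${\rm supp}(X)$, and satisfies $H/t\to V$. Consider the seminorm $|H|_*^2:=\rho\sum_{X_{ih}<0}N_{ih}^{p-2}H_{ih}^2$. As $\rho\varepsilon_{jk}^{p-2}\omega_{jk}^2\le\rho\varepsilon^p=O(t)$, both $|H^1|_*^2$ and $|X\Gamma|_*^2$ are $o(t)$. By Item 3, $|H^0|_*^2/t$ tends to the sum in (3.7).

Finally, $\langle\Lambda,H^\top H\rangle/t\to\langle S,V^\top V\rangle$ and $\|H\|_F^2=O(t^2)$. Dividing (2.3) by $t$ gives (3.7). ∎

**Proposition 1.** *Let $f\in\mathcal C^2$, assume (2.2) and (2.3), and let $\overline X$ be nondegenerate.*

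1. *If $\kappa(r-2)\le1$, then $\overline X$ is stationary.*
2. *For any $p>1$, at most $r(r-1)/2$ rows of $\overline X$ are violated.*

*Proof.* Suppose that $\overline X$ is not stationary, and apply Lemmas 3 and 4.

*Item 1.* Let $i$ be a violated row and put $z_j:=Z_{ij}$. Set $w_{jk}:=S_{jk}z_jz_k$, and $b_{jk}:=z_jz_k/D_{jk}\in[0,1]$, with $b_{jk}:=0$ if $D_{jk}=0$. Some $w_{jk}$ is positive. Take $V_{ij}=z_ju_j$ and all other rows of $V$ zero. Then (3.7) reads
$$Q(u):=\sum_{j<k}w_{jk}\big[\kappa b_{jk}(u_j+u_k)^2+2u_ju_k\big]\ge0\qquad(u\in\mathbb R^r).$$
Summing over the vertices of a regular simplex, we get
$$0\le\sum_{h=1}^rQ(e_h-e/r)=\frac2r\sum_{j<k}w_{jk}\big[\kappa(r-2)b_{jk}-1\big].$$
This is impossible if $\kappa(r-2)<1$.

If $\kappa(r-2)=1$, then $b_{jk}=1$ whenever $w_{jk}>0$, and $Q$ vanishes on a spanning set of $e^\perp$. Being positive semidefinite, $Q$ is a multiple of $(e^\top u)^2$. Its off-diagonal entries are $pw_{jk}$, so all $w_{jk}$ equal one number $w>0$. Lemma 3 now gives
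$$|\overline G_{ij}|z_j=(r-1)w,\qquad(z_jz_k)^q=c_0w^{1/\kappa}(\alpha_j+\alpha_k).$$
Comparing the pairs $\{1,3\}$ and $\{2,3\}$ contradicts (N3).

*Item 2.* For each violated row $i$, take $j_i,k_i$ as in Item 1 of Lemma 3, and let row $i$ of $V$ be $v_i(e_{j_i}-e_{k_i})^\top$. With more than $r(r-1)/2$ such rows, some $v\ne0$ makes all off-diagonal entries of $\Delta$ vanish. The left side of (3.7) is then $-2\sum_iv_i^2S_{j_ik_i}<0$, a contradiction. ∎

For the converse we construct local minimizers from those of a limiting problem, following the principle of Kohn and Sternberg [5]. On the space $\mathcal Z:=\{Z\mid Z=Z_{\mathcal I}\}$ define, for $Z\ge0$ and $K\ge1$,
$$F_K(Z):=\langle\overline G,Z\rangle+\frac Kp\sum_{j<k}\frac{(Z^\top Z)_{jk}^p}{(\alpha_j+\alpha_k)^\kappa}.$$

**Proposition 2.** *Let $\overline X$ be a strict local minimizer of $f$ on its face. Let $\psi$ be continuous, with $P_p\le\psi\le KP_p$ near $\overline X$. Suppose there are a bounded open set $\Omega\subset\mathcal Z$ and a nonnegative $Z^0\in\Omega$ such that*
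$$F_K(Z^0)<F_1(Z)\quad\text{for all nonnegative }Z\in\partial\Omega.\tag{3.9}$$
*Then, for all large $\rho$, the function $f+\rho\psi$ has a local minimizer $X^\rho$ on ${\rm St}(n,r)$ such that $X^\rho\to\overline X$.*

*Proof.* Put $\tau:=\rho^{-1/(2p-1)}$, so that $\rho\tau^{2p}=\tau$. Choose a small $\delta<\min_i\bar x_i$ such that $\overline X$ is the unique minimizer of $f$ on its face within distance $\delta$. Let $X=X^\rho$ minimize $f+\rho\psi$ over the compact set
$$\{X\in{\rm St}(n,r)\mid\|X-\overline X\|_F\le\delta,\ X_{\mathcal I}/\tau\in{\rm cl}\,\Omega\}.$$

*Upper bound.* Put $N^0_{ih}:=\bar x_i^{1/\kappa}((Z^0)^\top Z^0)_{jk}/(\alpha_j+\alpha_k)$ on $J_{jk}$, and $N^0_{ih}:=0$ elsewhere. For $Y:=\overline X+\tau Z^0-\tau^2N^0$ we have $Y^\top Y=I+\tau^2\Gamma+O(\tau^4)$ with $\Gamma$ diagonal. So $Y(Y^\top Y)^{-1/2}$ is admissible for large $\rho$, and its negative part is $\tau^2N^0+O(\tau^4)$. Hence
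$$f(X)+\rho P_p(X)\le f(X)+\rho\psi(X)\le f(\overline X)+\tau F_K(Z^0)+o(\tau).\tag{3.10}$$
Every cluster point of $X^\rho$ is therefore feasible, lies in the face, and has value at most $f(\overline X)$. Thus $X^\rho\to\overline X$.

*Lower bound.* Let $\varepsilon:=\max(X_-)_{ij}$. Restrict $X$ to ${\rm supp}(\overline X)$ and normalize the columns to get a point $\widehat X$ of the face. By (2.1), $X-\widehat X=X_{\mathcal I}+O(\varepsilon+\tau^2)$. Since $f(\widehat X)\ge f(\overline X)$,
$$f(X)\ge f(\overline X)+\langle\overline G,X_{\mathcal I}\rangle-O(\varepsilon)-o(\tau).\tag{3.11}$$
With (3.10) this gives $(\varepsilon/\tau^2)^p=O(1+\varepsilon/\tau)$, so $\varepsilon=O(\tau^2)$.

Consider a subsequence along which $X_{\mathcal I}/\tau\to Z$. Then $Z\ge0$. Orthogonality and Hölder's inequality give
$$\tau^2(Z^\top Z)_{jk}-o(\tau^2)\le\sum_{J_{jk}}\bar x_i(X_-)_{ih}\le(\alpha_j+\alpha_k)^{1/q}\Big(\sum_{J_{jk}}(X_-)_{ih}^p\Big)^{1/p}.$$
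Together with (3.10) and (3.11), this yields $F_1(Z)\le F_K(Z^0)$. By (3.9), $Z\in\Omega$. Thus neither auxiliary constraint is active for large $\rho$, and $X^\rho$ is a local minimizer. ∎

**Remark 1.** **(a)** If $Z^0$ is a strict local minimizer of $F_1$ on the nonnegative part of $\mathcal Z$, then (3.9) holds with $K=1$ and a small ball $\Omega$.

**(b)** By compactness, (3.9) survives small changes of $\overline G$. If $\overline X$ is a $0$–$1$ matrix, its face is a single point, so the hypothesis on the face holds for every $f$.

**Theorem 1.** *Let $n>r\ge2$, $p>1$ and $f\in\mathcal C^2$. Let $\mathcal B$ be the set of $C\in\mathbb R^{n\times r}$ such that, for the objective $f+\langle C,\cdot\rangle$, some sequence of local minimizers of (1.2) with $\rho_l\to\infty$ converges to a feasible nonstationary point.*

1. *If $(p-1)(r-2)\le1$, then $\mathcal B$ has Lebesgue measure zero. This remains true if all sequences satisfying (2.2) and (2.3) are admitted.*
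2. *If $(p-1)(r-2)>1$, then $\mathcal B$ has nonempty interior.*

*Proof.* Item 1 follows from Lemmas 1 and 2 and Proposition 1.

For Item 2, take $\overline X=I_{n\times r}$. Choose $C$ so that row $r+1$ of $\overline G$ is $-e^\top$ and all later rows are $e^\top$. Let $z^\top$ denote row $r+1$ of $Z\ge0$. Then $F_1(Z)$ is at least the sum of the later entries of $Z$ plus
$$-e^\top z+\frac{2^{-\kappa}}p\sum_{j<k}(z_jz_k)^p,$$
with equality when those entries vanish. This function of $z$ has the critical point $\zeta e$, where $(r-1)\zeta^{2p-1}=2^\kappa$. Its Hessian there is a positive multiple of
$$(\kappa(r-2)-1)I+p\,ee^\top,$$
which is positive definite. So $F_1$ has a strict local minimizer. Proposition 2 and Remark 1 apply to all nearby $C$, and row $r+1$ remains violated. ∎

For $p=2$ the failure can be recognized from one row of the gradient.

**Corollary 1.** *Let $p=2$. Let $\overline X$ have exactly one zero row $i$ and be a strict local minimizer of $f$ on its face. Suppose that $g:=(\overline G_{i\cdot})_-$ satisfies $\|g\|_2^2\ge7\|g\|_\infty^2>0$. Then $\overline X$ is a nonstationary limit of local minimizers of (1.2).*

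*Proof.* Here all $\alpha_j=1$, and $F_1$ is a function of one row $z$, with
$$\partial_jF_1=\overline G_{ij}+\tfrac12z_j(\|z\|^2-z_j^2),\qquad2\nabla^2F_1=\|z\|^2I-3\,{\rm Diag}(z_j^2)+2zz^\top.\tag{3.12}$$
For $0\le\lambda\le\lambda_1:=2/(3\sqrt3\|g\|_\infty)$, let $x_j\in[0,1/\sqrt3]$ solve $x_j(1-x_j^2)=\lambda g_j$. At $\lambda_1$ we have $\|x\|^2\ge\lambda_1^2\|g\|_2^2\ge28/27$. Hence some $\lambda\in(0,\lambda_1)$ gives $\|x\|=1$ and all $x_j^2<1/3$.

The point $z=(2/\lambda)^{1/3}x$ satisfies the KKT conditions on the orthant, and the Hessian there is positive definite. Apply Proposition 2. ∎

**Example 1.** Let $p=2$, $n=r+1$ and $f=\langle C,\cdot\rangle$, with independent standard Gaussian entries $C_{ij}$. By Chernoff and union bounds, with probability tending to $1$ as $r\to\infty$, every row satisfies $\|g\|_2^2\ge r/4$ and $\|g\|_\infty^2\le6\log r$. The feasible matrices with a zero row are $(r+1)!$ matrices with entries $0$ and $1$. On this event, for large $r$, Corollary 1 applies to all of them.

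**Example 2.** Let $p=2$, $r=4^d$, $n=r+r(r-1)/12$ and $f=-\langle E,\cdot\rangle$. Problem (1.1) is then the projection of $E$ onto $\mathcal S_+^{n,r}$. Take $\overline X=I_{n\times r}$. Index the columns by the points of $\mathbb F_4^d$ and the zero rows by its affine lines. Each line has four points, and any two points lie on exactly one line.

Let $Z^0$ be $(2/3)^{1/3}$ times the incidence matrix. At $Z^0$,
$$\frac{\partial F_1}{\partial Z_{ij}}=-1+\frac12\sum_{k\ne j}(Z^\top Z)_{jk}Z_{ik}$$
equals $0$ on the support and $1/3$ off it. On the support, $F_1$ splits into one function of four variables per line. Each has a positive definite Hessian by (3.12). So $Z^0$ is a strict local minimizer, and $I_{n\times r}$ is a limit with $r(r-1)/12$ violated rows.

This persists for nearby data, including nondegenerate data, so the bound in Proposition 1 is sharp within a factor of $6$ for these $r$. The limit has value $-r$, whereas giving each column $\lfloor n/r\rfloor$ rows achieves a value at most $-r\sqrt{r/12}$.

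The next result allows nonseparable and nonconvex penalties.

**Corollary 2.** *Let $r\ge8$, $n=r+1$ and $f=-\langle E,\cdot\rangle$. For every continuous $\psi$ with $P_2\le\psi\le(r/8)P_2$ near $I_{n\times r}$, some local minimizers of $f+\rho\psi$ on ${\rm St}(n,r)$ converge to the nonstationary point $I_{n\times r}$ as $\rho\to\infty$.*

*Proof.* Put $h(z):=\sum_{j<k}z_j^2z_k^2$, so that $F_K(z)=-e^\top z+Kh(z)/4$. For $\xi\ge0$ with $e^\top\xi=1$ and $h(\xi)>0$, the minimum of $F_K$ on the ray through $\xi$ is $-\frac34(Kh(\xi))^{-1/3}$. Take $K=r/8$. If $\max_j\xi_j=1/2$, then
$$h(\xi)\ge\frac1{16(r-1)}>\frac{r-1}{16r^2}=Kh(e/r).$$
Let $Z^0$ minimize $F_K$ on the ray through $e$, and let $\Omega:=\{z\mid2\max_jz_j<e^\top z<R\}$. For large $R$, we have $F_1>0$ at the nonnegative boundary points with $e^\top z=R$. Also $F_1(0)=0$. Thus (3.9) holds. ∎

## 4 Penalty method for problem (1.1)

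Let ${\rm Rd}(X)$ be the rounding of [4]: keep one largest entry of each row if it is positive, set the others to zero, and normalize the columns. If a column vanishes, put ${\rm Rd}(X):=I_{n\times r}$. With this rounding, which [6] recommends, the method of [6] takes the following form.

**Algorithm 1.** Choose $X^{0,0}\in{\rm St}(n,r)$, $\rho_0>0$, $\sigma>1$ and tolerances $\eta_l\downarrow0$. For $l=0,1,\dots$:

1. From $X^{l,0}$, compute $X^{l+1}\in{\rm St}(n,r)$ with $\|{\rm grad}\,\Theta_{\rho_l}(X^{l+1})\|_F\le\eta_l$ and $\Theta_{\rho_l}(X^{l+1})\le\Theta_{\rho_l}(X^{l,0})$.
2. Set $\rho_{l+1}:=\sigma\rho_l$ and $\widetilde X^{l+1}:={\rm Rd}(X^{l+1})$.
3. If $f(\widetilde X^{l+1})<\Theta_{\rho_{l+1}}(X^{l+1})$, set $X^{l+1,0}:=\widetilde X^{l+1}$. Otherwise set $X^{l+1,0}:=X^{l+1}$.

The original also stops if $X^{l+1}$ is feasible. This never happens in our counterexamples.

### 4.1 An explicit path of local minimizers

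In Sections 4.1 and 4.2, let $n=r+1$, $a\ge0$ and $u:=e/\sqrt r$, and put
$$C_a:=E+aI_{n\times r},\qquad f_a:=-\langle C_a,\cdot\rangle,\qquad X(\theta):=\begin{pmatrix}I-(1-\cos\theta)uu^\top\\ \sin\theta\,u^\top\end{pmatrix}.$$
The point $X(0)=I_{n\times r}$ is not stationary. For $a=0$ it is a global maximizer over $\mathcal S_+^{n,r}$, since the entries of a nonnegative unit vector sum to at least $1$. For $0<\theta<\pi/2$, the off-diagonal entries of the upper block of $X(\theta)$ equal $-s$, where $s:=(1-\cos\theta)/r$. All other entries are positive.

**Theorem 2.** *Let $\varphi\in\mathcal C^1[0,\infty)\cap\mathcal C^2(0,\infty)$ satisfy $\varphi(0)=\varphi'(0)=0$ and $\varphi''>0$ on $(0,\infty)$. For each $\rho\ge0$, the equation*
$$\sqrt r\cot\theta=a+r+(r-1)\rho\varphi'(s)\tag{4.1}$$
*has a unique root $\theta_\rho\in(0,\pi/2)$. It is continuous in $\rho$ and tends to $0$ as $\rho\to\infty$. The matrix $X(\theta_\rho)$ is a critical point of $f_a(X)+\rho\sum_{i,j}\varphi((X_-)_{ij})$ on ${\rm St}(n,r)$. If $a+\rho>0$, the Riemannian Hessian there is positive definite whenever*
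$$(r-2)s\varphi''(s)\ge\varphi'(s).\tag{4.2}$$
*In particular, if $(p-1)(r-2)\ge1$, then for $\varphi(s)=s^p/p$ and every $\rho>0$, the point $X(\theta_\rho)$ is a strict local minimizer of (1.2) with $f=f_a$.*

*Proof.* The claims on $\theta_\rho$ follow from the monotonicity of both sides of (4.1). Put $\mu:=\rho\varphi'(s)$ and $X:=X(\theta_\rho)$. By (4.1), the negative Euclidean gradient is
$$\begin{pmatrix}(a-\mu)I+r(1+\mu)uu^\top\\ \sqrt r\,u^\top\end{pmatrix}=X\Lambda,\qquad\Lambda:=(a-\mu)(I-uu^\top)+\frac{\sqrt r}{\sin\theta}uu^\top.$$
So $X$ is critical.

Let $v:=(-\sin\theta\,u^\top,\cos\theta)^\top$. Every tangent vector has the form
$$H=X(A+yu^\top-uy^\top)+v(\omega u+z)^\top,$$
with $A$ skew-symmetric, $Au=0$, $y,z\perp u$ and $\omega\in\mathbb R$. We have $\|Hu\|^2=\|y\|^2+\omega^2$ and
$$\Pi:=\|H\|_F^2-\|Hu\|^2=\|A\|_F^2+\|y\|^2+\|z\|^2.$$
With $b:=y\cos\theta+z\sin\theta$, the upper block of $H$ is $A+yu^\top-ub^\top-\omega\sin\theta\,uu^\top$. The squares of its off-diagonal entries sum to
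$$W=\|A\|_F^2+\|y\|^2+\|b\|^2-\tfrac1r\|y-b\|^2+(1-\tfrac1r)\omega^2\sin^2\theta.$$

The quadratic form $\|y\|^2+\|b\|^2$ in $(y,z)$ has eigenvalues $1\pm\cos\theta$. Together with $\|y-b\|^2\le2(\|y\|^2+\|b\|^2)$, this gives
$$W\ge(1-2/r)(1-\cos\theta)\Pi=(r-2)s\Pi.$$
The inequality is strict if $H\ne0$ and $Hu=0$, since then $W=\|A\|_F^2+(1-1/r)\sin^2\theta\,\|z\|^2$. The Hessian form equals
$$\frac{\sqrt r}{\sin\theta}\|Hu\|^2+(a-\mu)\Pi+\rho\varphi''(s)W,$$
so it is positive for $H\ne0$ under (4.2). For $\varphi(s)=s^p/p$, condition (4.2) reads $\kappa(r-2)\ge1$. ∎

**Remark 2.** **(a)** At the critical exponent, for instance for $p=2$ and $r=3$, the null set in Theorem 1 can be nonempty.

**(b)** Let $r\ge3$ and $\varphi'(s)=O(s^\beta)$ with $\beta>1/(r-2)$. Then (4.2) holds along a sequence $s\to0$. Otherwise $\varphi'(s)s^{-1/(r-2)}$ would be positive and decreasing near $0$, and could not tend to $0$ there. So for $r\ge4$, every $\varphi$ as in Theorem 2 with Lipschitz derivative produces strict local minimizers that converge to a global maximizer of $f_0$ over $\mathcal S_+^{n,r}$.

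### 4.2 Nonstationary limits of Algorithm 1

We now show that the safeguard in Step 3 does not prevent this behaviour.

**Theorem 3.** *Let $r\ge3$, $n=r+1$, $p=2$, $f=f_a$ and $X^{0,0}=I_{n\times r}$. Let $\rho_0>0$, $1<\sigma\le2$ and $\eta_0\le(r-2)/\sqrt r$. Suppose Step 1 is carried out by Riemannian gradient steps with the polar retraction, under any step-size rule. Then $X^l$ is infeasible for all $l\ge1$ and converges to the nonstationary point $I_{n\times r}$. The same holds for the Moreau envelope penalty if $(a+r)^2\ge2/\gamma$.*

*Proof.* The function $\Theta_\rho$ is invariant under a simultaneous permutation of the columns and of the first $r$ rows. So the upper block of $\nabla\Theta_\rho(X(\theta))$ is a combination of $I$ and $uu^\top$, and its last row is a multiple of $u^\top$. Its tangent projection is therefore $d_\rho(\theta)X'(\theta)$, where $d_\rho(\theta):=\frac{d}{d\theta}\Theta_\rho(X(\theta))$ and $\|X'(\theta)\|_F=1$. The polar factor of $X(\theta)+\lambda X'(\theta)$ is $X(\theta+\arctan\lambda)$. Thus gradient steps stay on the circle $\{X(\theta)\}$.

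Put $\bar f:=f_a(I_{n\times r})$. We show by induction that $X^{l,0}$ lies on the circle and $\Theta_{\rho_l}(X^{l,0})\le\bar f$. Given this for $l$, write $X^{l+1}=X(\theta)$ and $\rho=\rho_l$. Then
$$0\ge f_a(X(\theta))-\bar f=(a+r)(1-\cos\theta)-\sqrt r\sin\theta.$$
So we may take $0\le\theta\le2\arctan(\sqrt r/(a+r))<\pi/2$, which implies $s\le2/(a+r)^2$. On this range,
$$d_\rho(\theta)=\sin\theta\,[a+r+(r-1)\rho s]-\sqrt r\cos\theta.$$
Since $|d_\rho(0)|=\sqrt r>\eta_l$, we have $\theta>0$, so $X^{l+1}$ is infeasible. Moreover,
$$\Theta_{2\rho}(X(\theta))-\bar f=(1-\cos\theta)[a+r+(r-1)\rho s]-\sqrt r\sin\theta=-\frac{\sin\theta\,(\sqrt r-d_\rho(\theta))}{1+\cos\theta}<0.$$

Rounding keeps the diagonal and one entry $\sin\theta/\sqrt r$ of the last row. Before normalization, the column containing that entry has norm
$$\sqrt{1-(r-1)s^2}\ge1-s\ge(1+\cos\theta)/2.$$
Hence $f_a({\rm Rd}(X(\theta)))-\bar f\ge-2\sin\theta/(\sqrt r(1+\cos\theta))$, and
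$$f_a({\rm Rd}(X(\theta)))-\Theta_{2\rho}(X(\theta))\ge\frac{\sin\theta}{1+\cos\theta}\Big(\frac{r-2}{\sqrt r}-d_\rho(\theta)\Big)\ge0.\tag{4.3}$$
As $\Theta_{\sigma\rho}\le\Theta_{2\rho}$, Step 3 keeps $X^{l+1}$, and the induction is complete. Finally, $\rho_ls^2$ is bounded, so $\theta\to0$.

The Moreau envelope has the same symmetry. If $(a+r)^2\ge2/\gamma$, it agrees with $P_2/\gamma$, together with its gradient, on the above range of $\theta$. The same proof applies. ∎

**Remark 3.** **(a)** The inner solver of [6], used with the polar retraction, is covered by Theorem 3. So [6, Theorem 3] is false as stated. Its proof passes to the limit in the projections of a normal cone onto varying tangent spaces, which is not valid when the multipliers $M$ are unbounded. By Lemma 2, weak stationarity does hold.

**(b)** For $r=2$, the choice $X^{l+1}=X(\theta_{\rho_l})$ is admissible in Step 1, since it minimizes $\Theta_{\rho_l}$ on the arc $0\le\theta\le\pi/2$. It satisfies (4.3) with $d_\rho=0$, so the assertion fails for $r=2$ too.

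Theorem 3 relies on symmetry, and it does not cover the QR retraction used in the experiments of [6]. The next result needs no symmetry of the data. Its proof is in the Appendix.

**Theorem 4.** *Let $r\ge4$, $n=r+1$, $p=2$ and $a>0$. There are a neighborhood $\mathcal U$ of $C_a$ and numbers $\bar\rho>0$ and $\bar\sigma>1$ such that the following hold for $f=-\langle C,\cdot\rangle$ with $C\in\mathcal U$, $0<\rho_0\le\bar\rho$ and $1<\sigma\le\bar\sigma$.*

1. *The function $\Theta_{\rho_0}$ has exactly one local minimizer on ${\rm St}(n,r)$.*
2. *Let $X^1$ be this point, and let each later Step 1 follow the Riemannian gradient flow to its limit. Then every $X^{l+1}$ is an infeasible strict local minimizer of $\Theta_{\rho_l}$, and $X^l$ converges to the nonstationary point $I_{n\times r}$.*

### 4.3 A convergent modification

The rounded point stays too close to the iterate to expose a violated row. We therefore try longer steps in single entries, in the spirit of the zero-row step of [9], and retain the best feasible point found.

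**Theorem 5.** *Let $n>r\ge2$, $p>1$ and $f\in\mathcal C^1$. Put $\widetilde X^0:=I_{n\times r}$. In Step 2 of Algorithm 1, let $\widetilde X^{l+1}$ minimize $f$ over $\widetilde X^l$ and the matrices*
$${\rm Rd}(X^{l+1}+2^{-h}e_ie_j^\top),\qquad1\le i\le n,\quad1\le j\le r,\quad0\le h\le l.$$
*Then every cluster point of $\{X^l\}$ is a stationary point of (1.1).*

*Proof.* For $l\ge1$, Steps 1 and 3 give
$$f(X^{l+1})+\rho_lP_p(X^{l+1})\le f(\widetilde X^l).\tag{4.4}$$
So a cluster point $\overline X$ is feasible, and it is weakly stationary by Lemma 2.

Suppose $\overline G_{ij}<0$ for some $i\in\mathcal I$. Fix $h$ so large that $Y:={\rm Rd}(\overline X+2^{-h}e_ie_j^\top)$ satisfies $f(Y)<f(\overline X)$. Along the subsequence converging to $\overline X$, the corresponding candidates tend to $Y$. Since $f(\widetilde X^l)$ is nonincreasing, $\lim_lf(\widetilde X^l)\le f(Y)<f(\overline X)$. This contradicts (4.4). ∎

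## 5 Conclusions

For $\mathcal C^2$ objectives and $n>r\ge2$, feasible limits of local minimizers of (1.2) are generically stationary exactly when $(p-1)(r-2)\le1$. For the quadratic and Moreau envelope penalties with $r\ge4$, the stationarity asserted in [6] therefore cannot be recovered by requiring local optimality in the subproblems, even for generic data. It can be recovered by the feasible comparison step of Theorem 5. We have not determined how large the exceptional null set is below the critical exponent.

## Appendix. The proof of Theorem 4

Put $\tau:=(1+\rho)^{-1/3}\in(0,1]$. For $w=(A,z)$ with $A$ skew-symmetric and $z\in\mathbb R^r$, let
$$X_\tau(w):=\exp\begin{pmatrix}\tau^2A&-\tau z\\ \tau z^\top&0\end{pmatrix}I_{n\times r}.$$
Since ${\rm St}(r+1,r)\cong{\rm SO}(r+1)$, this is a chart wherever the exponent has spectral norm less than $\pi$. Its upper block is $I+\tau^2B(\tau,w)$ and its last row is $\tau b(\tau,w)^\top$. Here $B$ and $b$ are analytic up to $\tau=0$, with $B(0,w)=A-zz^\top/2$ and $b(0,w)=z$.

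The path of Theorem 2 is $w(\tau):=(0,\theta_\rho u/\tau)$. By (4.1), $\rho\theta_\rho^3$ has a positive limit, so $w(\tau)$ extends continuously to $[0,1]$. In a fixed neighborhood of this compact path, $b$ is positive and the off-diagonal entries of $B$ are negative. There,
$$\Phi(\tau,C,w):=\frac{\Theta_\rho(X_\tau(w))-f(I_{n\times r})}\tau=-\Big\langle C,\begin{pmatrix}\tau B\\ b^\top\end{pmatrix}\Big\rangle+\frac{1-\tau^3}2\sum_{j\ne k}B_{jk}^2$$
is analytic up to $\tau=0$.

For $C=C_a$, the point $w(\tau)$ is critical with a positive definite Hessian. For $\tau>0$ this is Theorem 2. For $\tau=0$, criticality follows by continuity. Definiteness follows from (3.12) and $r\ge4$, because
$$\Phi(0,C_a,w)=-e^\top z+\tfrac14\sum_{j<k}z_j^2z_k^2+\tfrac12\|A\|_F^2.$$
By compactness there is $\delta>0$ such that $\Phi(\tau,C,\cdot)$ is strongly convex on the ball $\mathbb B(w(\tau),\delta)$, uniformly for $\tau\in[0,1]$ and $C$ near $C_a$. Its minimizer $w_C(\tau)$ on that ball tends to $w(\tau)$ as $C\to C_a$, uniformly in $\tau$. In particular, it is the only critical point in the ball.

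**Item 1.** Consider local minimizers for parameters $(\rho_0,C)\to(0,C_a)$, converging to a point $X$. Since $\nabla P_2$ is Lipschitz, the penalty contributes $O(\rho_0)$ to the first- and second-order necessary conditions. So $C_a=X\Lambda$ with $\Lambda$ symmetric, and $\langle\Lambda,H^\top H\rangle\ge0$ for all tangent $H$.

Taking $H=vy^\top$, where $v$ is a unit vector with $X^\top v=0$, gives $\Lambda\succeq0$. As $C_a$ has full column rank, $X$ is its unique polar factor $X(\theta_0)$. Thus, for small $\bar\rho$ and $\mathcal U$, every local minimizer lies in the image of the ball and equals $X_\tau(w_C(\tau))$.

**Item 2.** Suppose that $X^{l+1}=X_\tau(w_C(\tau))$, where $\tau$ corresponds to $\rho=\rho_l$. For each choice of the entry kept in the last row, the quantity
$$\big[f({\rm Rd}(X_\tau(w)))-\Theta_{2\rho}(X_\tau(w))\big]/\tau$$
is continuous in $(\tau,C,w)$ up to $\tau=0$. By (4.3) with $d_\rho=0$, it has a positive lower bound along $(\tau,C_a,w(\tau))$. So for small $\mathcal U$ and $\bar\sigma\le2$, Step 3 keeps $X^{l+1}$.

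Let $\tau'$ correspond to $\sigma\rho$, so that $1\le\tau/\tau'\le\sigma^{1/3}$. If $w_C(\tau)=(A,z)$, the coordinates of $X^{l+1}$ in the new chart are $((\tau/\tau')^2A,(\tau/\tau')z)$. Their distance from $w(\tau')$ tends to $0$ as $(\sigma,C)\to(1,C_a)$, uniformly in $\tau$.

After shrinking $\mathcal U$ and $\bar\sigma-1$, uniform strong convexity makes the value of $\Phi(\tau',C,\cdot)$ at these coordinates smaller than its minimum on the boundary of $\mathbb B(w(\tau'),\delta)$. The gradient flow therefore stays in the image of this ball and converges to its only critical point, $X_{\tau'}(w_C(\tau'))$.

By induction, all iterates have this form, so they are infeasible strict local minimizers. Since $w_C$ is bounded and $\tau\to0$, they converge to $I_{n\times r}$, whose last row is violated for $C$ near $C_a$. ∎
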